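# Threshold Fraction of Informed Travelers for Regulating Traffic Flows in Single Origin–Destination Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An authority that regulates traffic through information can reach only some travelers. Wu and Amin showed that, on two parallel routes with two states, it still attains the minimum spillover once the informed fraction passes a threshold. We ask how large this threshold can be in a general network with one origin–destination pair, finitely many states and increasing costs. Informed travelers receive a common signal, and incidents remove at most a fraction $\varepsilon$ of any road's capacity. The answer is governed by the *depth* $d$ of the network, the largest number of nested route choices in a series-parallel minor. In every series-parallel network, the worst-case threshold is exactly $1-(1-\varepsilon)^d$. In every other network, it equals 1 once $\varepsilon\ge 1/2$. In all networks it lies between $1-(1-\varepsilon)^d$ and $2^{\mathrm{poly}(d)}\varepsilon$, whatever the numbers of roads and states, and a factor exponential in $d$ is unavoidable. Above our upper bounds, every information structure induces the same flows as if everyone received the signal. The lower bounds hold for weighted spillover with two states and affine costs.

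## 1 Introduction

A transportation authority can protect residential streets by choosing what it tells travelers about incidents. Many travelers, however, never see its messages. They respond only to average conditions, and their response may undo the intended effect. The usefulness of information as a regulatory tool therefore depends on the size of the audience it requires.

Wu and Amin [1] studied this issue for two parallel routes with affine costs and two states. They found the spillover-minimizing information structure for every informed fraction $\lambda$, and showed that the minimum spillover is reached at a threshold below 1. They proposed the extension to more routes and states. This leads to our question: *In which networks can a fraction of the travelers do the work of the whole population, and how large must that fraction be?*

We keep their information environment, in which a fixed fraction of travelers receives a common signal. We allow any network with one origin–destination pair, any finite set of states, and general increasing costs. Incidents may affect all roads at once, with arbitrary correlation. As in [1], they change capacities and leave free-flow times unchanged. Their *severity* $\varepsilon$ bounds the fraction of capacity lost. We write $\Lambda(G,\varepsilon)$ for the supremum of the threshold over all costs, priors and weighted spillover objectives on the network $G$.

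We find that $\Lambda(G,\varepsilon)$ is controlled by how deeply route choices are nested. Let $d$ be the depth of $G$, defined in Sec. 2.

- If $G$ is series-parallel, then $\Lambda(G,\varepsilon)=1-(1-\varepsilon)^d$. Otherwise $\Lambda(G,\varepsilon)=1$ for $\varepsilon\ge1/2$ (Theorem 1). Thus the series-parallel networks are exactly those whose worst-case threshold is below 1 at every severity.
- For every $G$, we have $1-(1-\varepsilon)^d\le\Lambda(G,\varepsilon)\le 2^{O(d^{10})}\varepsilon$ (Theorems 1 and 2). The factor multiplying $\varepsilon$ must grow at least exponentially in $d$ (Proposition 3).

It follows that a family of networks has a uniformly small threshold under mild incidents if and only if its depth is bounded.

Our approach has two steps. First, we reduce the upper bounds to finding a large flow that lies below the equilibrium flow of every signal. The uninformed travelers can follow this flow without regret. Second, we construct such a flow. For series-parallel networks, an induction suffices. In general networks, each of the many edges of a cut might be emptied by a different signal, so comparing signals two at a time is not enough. We show that bounded depth lets us take any cut apart in a bounded number of rounds, and that at each split a bounded number of signals controls all the others.

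The closest earlier work is that of Wu, Amin and Ozdaglar [2]. For a fixed information structure in a general network, they identify population sizes beyond which the equilibrium stops changing, and compute them by linear programming from the equilibrium itself. Zhu and Savla [3] give computational methods for information design with partial participation, and show that a public signal can do worse when more travelers receive it. Series-parallel structure is known to govern Braess's paradox [4], its informational version [5], and the optimality of full disclosure to all travelers under uncertain free-flow times [6]. Sensitivity bounds such as [7, 8] compare two equilibria. The fraction of travelers who must be centrally routed to reach the system optimum is studied in [9]. To our knowledge, the following are new: (1) bounds on the informed fraction that depend only on topology and severity; (2) the exact worst-case threshold of each series-parallel network; (3) the characterization of the network families in which a small audience suffices. Our graph-theoretic tools come from [10, 11].

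Sec. 2 sets up the model, and Sec. 3 gives the reduction to common flows. Sec. 4 treats series-parallel networks and Sec. 5 general networks. Sec. 6 draws consequences for travel costs.

## 2 Model

### 2.1 Network

A *network* is a finite connected undirected multigraph $G=(V,E)$ with an origin $o$ and a destination $t\neq o$. A *route* is a simple $o$–$t$ path, and every edge must lie on some route. Non-atomic travelers with total demand 1 choose routes.

The state $\omega$ is drawn from a finite set $\Omega$ with prior $\theta$. Each edge gives two opposite arcs. Arc $a$ has a cost $c_a^\omega:[0,\infty)\to[0,\infty)$ that is continuous, strictly increasing and unbounded. A one-way street is modeled by a prohibitive cost on one arc.

For $\varepsilon\in(0,1)$, put $\rho=1-\varepsilon$. The costs have *severity at most* $\varepsilon$ if

$$c_a^{\omega}(\rho x)\le c_a^{\omega'}(x)\qquad\text{for all }a,\ \omega,\ \omega',\ x\ge 0. \tag{1}$$

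This holds whenever $c_a^\omega(x)=c_a(x/\kappa_a^\omega)$ with capacities $\kappa_a^\omega\in[1-\varepsilon,1]$. In [1], $\rho$ is the ratio of the nominal slope to the incident slope.

*Series-parallel* networks and their *depth* are defined by three rules:

- A single edge has depth 0.
- A series composition of networks of depth at most $d$ has depth at most $d$.
- A parallel composition of any number of networks of depth at most $d-1$ has depth at most $d$.

The depth is the least value these rules give. For instance, two or more parallel routes have depth 1.

A *minor* of $G$ is a network obtained by deleting and contracting edges, and discarding isolated vertices, without identifying $o$ and $t$. The depth of an arbitrary network is the largest depth of a series-parallel minor. The two definitions agree on series-parallel networks, since a minor of a composition is a composition of minors of some of its parts.

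The *Wheatstone network* has edges $ou,ov,uv,ut,vt$. A network is series-parallel if and only if it has no Wheatstone minor [4, 12].

### 2.2 Information Structure and Spillover

The authority commits to an information structure $\pi(s|\omega)$ with a finite signal set. We discard signals of probability zero. Population 1, of mass $\lambda$, observes the signal $s$. Population 2 knows only $\theta$ and $\pi$. Let $c_a^s(x)=\mathbb E[c_a^\omega(x)\mid s]$. By averaging, (1) also holds with signals in place of states.

In a *Bayesian Wardrop equilibrium*, population 1 uses only routes of least expected cost given $s$. Population 2 chooses a flow independent of $s$, and uses only routes of least unconditional expected cost. Let $f(s)$ be the total arc flow. The authority's loss is the weighted spillover

$$L=\mathbb E\sum_a w_a\,(f_a(s)-\tau_a)_+,\qquad w_a,\tau_a\ge0 .$$

### 2.3 Threshold Problem

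An *instance* on $G$ specifies the states, prior, costs, weights $w_a$ and limits $\tau_a$. Let $L^*(\lambda)$ be the infimum of the equilibrium loss over all information structures. The *threshold* of the instance is the infimum of those $\lambda$ for which $L^*$ is constant on $[\lambda,1]$. Let $\Lambda(G,\varepsilon)$ be the supremum of the thresholds of instances on $G$ with severity at most $\varepsilon$.

A fraction $\lambda$ *saturates* an instance if every information structure induces the same arc flows at $\lambda$ as at 1. We prove upper bounds on $\Lambda$ by proving saturation, so they apply to any objective that depends on states and arc flows. We prove lower bounds by giving instances with $L^*(\lambda)>L^*(1)$.

## 3 Bayesian Wardrop Equilibrium

An equilibrium exists, as a minimizer of the expected Beckmann potential [2]. Call a strategy profile an *$\eta$-equilibrium* if every used route is within $\eta$ of optimal, given its user's information. Any traveler can deviate to a fixed mixture of routes. Hence an $\eta$-equilibrium satisfies

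$$\mathbb E\sum_a c_a^\omega(f_a)\,(f_a-f'_a)\le\eta\qquad\text{for every fixed unit }o\text{–}t\text{ flow }f'. \tag{2}$$

Equilibrium arc flows are unique. Indeed, adding the optimality conditions of both populations in two equilibria gives $\mathbb E\sum_a(c_a^s(f_a)-c_a^s(f'_a))(f_a-f'_a)\le0$.

At $\lambda=1$, the flow after signal $s$ is the ordinary Wardrop flow for the costs $c^s$. We denote it by $f^s$, and let $\psi_v^s$ be the resulting least cost from $o$ to $v$. With $c=c^s$, the pair $(f,\psi)=(f^s,\psi^s)$ satisfies

$$c_a(f_a)\ge\psi_v-\psi_u\quad\text{for every arc }a=(u,v),\quad\text{with equality if }f_a>0. \tag{3}$$

The potential $\psi$ strictly increases along used arcs. So $f^s$ contains no directed cycle, and every route made of used arcs is a cheapest route.

A *common flow* of a family of flows is an $o$–$t$ flow that is at most each member on every arc. The following proposition is a form of the regime property in [2].

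**Proposition 1.** *If the flows $f^s$ have a common flow of value at least $1-\lambda$, then they are also the equilibrium flows at fraction $\lambda$.*

*Proof.* Scale the common flow $y$ to value $1-\lambda$. Assign $y$ to population 2 and $f^s-y$ to population 1. Both decompose into routes made of arcs used by $f^s$. The routes of population 1 are cheapest given $s$. Those of population 2 are cheapest given every signal, and hence in expectation. ∎

## 4 Threshold in Series-Parallel Networks

We first construct a common flow.

**Lemma 1.** *Let $G$ be series-parallel of depth at most $d$. For each signal $s$, take a Wardrop flow $f^s$ for $c^s$ with some demand $F^s\ge F$. These flows have a common flow of value $\rho^dF$.*

*Proof.* We use a standard fact [4]: if one flow in a series-parallel network has larger value than another, it is strictly larger on every arc of some route. To see this by induction, concatenate routes in a series composition, and in a parallel composition pass to a part where the value is larger.

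We now induct on the construction of $G$. A single edge is immediate. In a series composition, concatenate common flows of the parts.

In a parallel composition, let $F_i^s$ be the flow through part $i$, and let $s^*$ minimize the equilibrium route cost $\psi_t^s$. We claim that $F_i^s\ge\rho F_i^{s^*}$ for all $i$ and $s$. Otherwise some route $r$ in part $i$ has $f_a^s<\rho f_a^{s^*}$ on all its arcs. Then (1) and (3) give

$$\psi_t^s\le\sum_{a\in r}c_a^s(f_a^s)<\sum_{a\in r}c_a^s(\rho f_a^{s^*})\le\sum_{a\in r}c_a^{s^*}(f_a^{s^*})=\psi_t^{s^*},$$

a contradiction. By induction, part $i$ has a common flow of value $\rho^{d-1}\cdot\rho F_i^{s^*}$. These values sum to $\rho^dF^{s^*}\ge\rho^dF$. ∎

A lower bound needs more than a small common flow, because the authority may compensate for a small audience by changing its signal. This happens in the middle regime of [1]. We therefore build instances in which near-optimal spillover forces particular flows.

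A *template* in $G$ consists of an acyclically oriented minor $H$, two equally likely states 1 and 2, affine costs of severity at most $\varepsilon$ with nonnegative coefficients, and a spillover objective. Slopes may be zero, provided that the zero-slope edges form a forest. By conservation, the flows on that forest are determined by the other flows.

Let $\hat f^1,\hat f^2$ be Wardrop flows of the two states, and let $\hat L$ be their expected loss. A *near-optimal limit* is a limit of the pairs $(\mathbb E[f\mid\omega=1],\,\mathbb E[f\mid\omega=2])$ along a sequence of information structures and $\eta$-equilibria with $\eta\to0$ and $L\le\hat L+o(1)$.

**Lemma 2.** *Suppose that no near-optimal limit of a template in $G$ has a common flow of value greater than $\mu$. Then for every $\lambda<1-\mu$, some instance on $G$ with two states, affine costs and severity at most $\varepsilon$ has $L^*(\lambda)>L^*(1)$. In particular, $\Lambda(G,\varepsilon)\ge1-\mu$.*

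*Proof.* Each vertex of $H$ arises by contracting a tree of $G$. Give both arcs of each edge in these trees the cost $\eta x$. Give the oriented edges of $H$ their template costs plus $\eta x$, and keep the template objective. Give all other arcs the cost $M+x$, with $M$ so large that they are never used. Equilibria of this instance project to $O(\eta)$-equilibria of the template with the same loss.

Under full disclosure to everyone, the projected flow in state $\omega$ satisfies

$$\sum_a\big(c_a^\omega(f_a)-c_a^\omega(\hat f_a^\omega)\big)(f_a-\hat f_a^\omega)=O(\eta).$$

It therefore tends to $\hat f^\omega$ on edges of positive slope, and hence on all edges. So $L^*(1)\le\hat L+o(1)$.

Suppose that $L^*(\lambda)\le L^*(1)$ for every $\eta>0$. Nearly optimal information structures at $\lambda$ then yield a near-optimal limit along a subsequence. The flow of population 2 has value $1-\lambda>\mu$ and lies below both conditional means. Passing to a further subsequence gives a common flow of the limit with this value, a contradiction. ∎

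**Lemma 3.** *If $G$ has depth $d$, then $\Lambda(G,\varepsilon)\ge1-\rho^d$.*

*Proof.* Assume $d\ge1$. A *ladder* of depth 1 is a main edge in parallel with a side edge. A ladder of depth $j+1$ is a side edge in parallel with the series composition, in either order, of a main edge and a ladder of depth $j$.

Every series-parallel network of depth $d$ has a ladder of depth $d$ as a minor. This is clear for $d=1$. For $d\ge2$, pass to a part of depth $d$ as long as one exists. We reach a parallel composition in which some part is a series composition with a factor of depth $d-1$. Apply induction to that factor. Reduce the other factors together to one edge, and the other parallel parts together to one edge.

Number the main and side edges $1,\dots,d$ from the outside in. Give side edge $j$ the constant cost $d+1-j$. Give main edge $j$ the cost $x/\kappa_j^\omega$, where

$$\kappa_j^\omega=\begin{cases}\rho^{j}&\text{if }j\equiv\omega\pmod 2,\\ \rho^{j-1}&\text{otherwise,}\end{cases}$$

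and put $\kappa_0^\omega=1$. The flow $\hat f^\omega$ puts $\kappa_j^\omega$ on main edge $j$ and $\kappa_{j-1}^\omega-\kappa_j^\omega\ge0$ on side edge $j$, since every route then costs $d$. Side edge $j$ is empty when $j\not\equiv\omega$. A common flow of $\hat f^1$ and $\hat f^2$ thus uses only main edges, and has value at most $\rho^d$.

Give side edge $j$ weight $d+1-j$ and limit 0. If $x_j$ is the flow on main edge $j$, then $L=\mathbb E\sum_j(1-x_j)$, and the total travel time is $\sum_j(x_j^2/\kappa_j+1-x_j)$. By (2), applied to the route consisting of side edge 1, the expected travel time is at most $d+\eta$. Rearranging gives

$$\mathbb E\sum_j\frac{(x_j-\kappa_j)^2}{\kappa_j}\le\eta+\mathbb E\sum_j(\kappa_j-x_j)=\eta+L-\hat L .$$

The only near-optimal limit is therefore $(\hat f^1,\hat f^2)$, and Lemma 2 applies. ∎

We will use the following observation twice. Let $r$ be a route, and let $X$ be a random variable that is always at least the cost of some fixed mixture of routes. Suppose also that $\mathrm{cost}(r)\le X$ whenever nobody uses $r$. Then every $\eta$-equilibrium satisfies

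$$\mathbb E[\mathrm{cost}(r)]\le\mathbb E[X]+\eta. \tag{4}$$

If population 2 uses $r$, this follows from its equilibrium condition. Otherwise it holds conditionally on each signal, because either population 1 uses $r$ or nobody does.

**Lemma 4.** *If $G$ is not series-parallel, then $\Lambda(G,\varepsilon)\ge\min\{1,2\varepsilon\}$.*

*Proof.* Since $\Lambda$ is nondecreasing in $\varepsilon$, assume $\varepsilon\le1/2$. We use the familiar Braess costs on a Wheatstone minor. Arcs $ou$ and $vt$ cost $x/\kappa^\omega$, with $\kappa^1=1$ and $\kappa^2=\rho$. Arcs $ov$ and $ut$ cost 1, and arc $uv$ costs 0. The flow $\hat f^\omega$ puts $\kappa^\omega$ on each of $ou$ and $vt$.

Let the loss be the expected total flow on $ov$ and $ut$. With $z=f_{ou}+f_{vt}=1+f_{uv}$, we have $L=2-\mathbb E z$ and $\hat L=\varepsilon$.

The middle route costs $z/\kappa$, and the two outer routes cost $1+z/(2\kappa)$ on average. If the middle route is unused, then $z=1$ and $z/\kappa\le2$. So (4) gives $\mathbb E[z/\kappa]\le2+2\eta$. In a near-optimal limit, the conditional means $z_1,z_2$ therefore satisfy

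$$z_1+z_2/\rho\le4,\qquad z_1+z_2\ge2+2\rho,\qquad z_1\le2.$$

These force $z_1=2$ and $z_2=2\rho$. The first limiting flow uses only the middle route, and the second puts $1-2\varepsilon$ on $uv$. Apply Lemma 2 with $\mu=1-2\varepsilon$. ∎

Proposition 1 and Lemmas 1–4 give our first main result.

**Theorem 1.** *Let $G$ be a network of depth $d$, and let $\varepsilon\in(0,1)$.*

1. *$\Lambda(G,\varepsilon)\ge1-(1-\varepsilon)^d$.*
2. *If $G$ is series-parallel, then equality holds. Moreover, every $\lambda\ge1-(1-\varepsilon)^d$ saturates every instance of severity at most $\varepsilon$.*
3. *If $G$ is not series-parallel, then $\Lambda(G,\varepsilon)\ge\min\{1,2\varepsilon\}$.*

*Both lower bounds hold for instances with two states and affine costs.*

On parallel routes, it is thus enough for the informed fraction to match the largest fraction of capacity that can be lost. Adding routes or states does not raise this requirement. Each further level of nesting multiplies the admissible uninformed fraction by $1-\varepsilon$.

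The ladder instance protects several streets. If the network and the number of states are free, the same bound is needed to protect a single route, which is the objective of [1].

**Proposition 2.** *For every $d\ge1$ and $\lambda<1-(1-\varepsilon)^d$, there is a series-parallel network of depth $d$, with affine costs of severity at most $\varepsilon$ and one protected $o$–$t$ edge, such that $L^*(1)=0<L^*(\lambda)$.*

*Proof.* Take a complete $m$-ary tree of height $d$ rooted at $o$, and merge its leaves into $t$. Edges at level $i$ cost $\gamma^ix$. There is one state for each route $r$, all equally likely. In state $r$, the slopes along $r$ are divided by $\rho$.

Let $\hat f^r$ be the Wardrop flow in state $r$. As $\gamma\to0$, its value on the last edge of $r$ tends to $(\rho/(m-\varepsilon))^d$. The sum of these values over the $m^d$ routes bounds the value of any common flow. For large $m$ and small $\gamma$, this sum is less than $1-\lambda$.

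By symmetry, all states have the same equilibrium cost $b$. Add an $o$–$t$ edge with cost $b+x$, weight 1 and limit 0. The depth remains $d$, and full disclosure gives $L^*(1)=0$.

At fraction $\lambda$, let $z$ be the flow on the new edge, and write the remaining flow as $(1-z)\hat f^\omega+u$ for a signed circulation $u$. Let $\alpha_a^\omega$ denote the slopes. The total travel time in the tree is $b(1-z)^2+\sum_a\alpha_a^\omega u_a^2$. The cross term vanishes because $\alpha_a^\omega\hat f_a^\omega$ is a potential difference. Applying (2) to the new edge gives

$$\mathbb E\sum_a\alpha_a^\omega u_a^2\le(b+1)\,\mathbb E z=(b+1)L.$$

If $L^*(\lambda)=0$, the flows would tend to $\hat f^\omega$ along a minimizing sequence. Population 2 would then supply a common flow of value $1-\lambda$, which is impossible. ∎

## 5 Threshold in General Networks

We now bound the threshold of every network in terms of its depth and the severity. Throughout this section, $G$ has depth $d\ge1$, and $\varphi=4d+5$.

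### 5.1 Cuts in Networks of Bounded Depth

A *fan of size $\varphi$* consists of a path $Q$ and a connected vertex set $A$ disjoint from $Q$, such that at least $\varphi$ vertices of $Q$ have a neighbor in $A$.

**Lemma 5.** *$G$ has no fan of size $\varphi$.*

*Proof.* Suppose it has one. Keep $Q$, a spanning tree of $A$, and $\varphi$ edges (spokes) from $A$ to distinct vertices of $Q$. Trim this subgraph until both ends of $Q$ and all leaves of the tree meet spokes.

Every edge of $G$ lies on a route, so $G+ot$ is 2-connected. There are thus two disjoint paths from $\{o,t\}$ to the subgraph. Contracting them makes $o$ and $t$ distinct vertices of it. We claim that, after further contractions and possibly exchanging $o$ and $t$, the vertex $t$ is adjacent to at least $\varphi/2$ vertices of a path that contains $o$ and avoids $t$.

- If exactly one of $o,t$ lies in $A$, contract $A$ into it.
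- If both lie in $A$, delete a tree edge separating them. Both parts meet spokes, and we may assume that the part containing $t$ meets at least half. Contract each part, and contract one spoke at $o$.
- If both lie on $Q$, with $o$ before $t$, then the vertices before $t$ and those after $o$ cover $Q$. By symmetry, at least half the spokes end before $t$. Contract the rest of $Q$, the last spoke and $A$ into $t$.

One of the two subpaths starting at $o$ contains at least $\varphi/4>d+1$ neighbors of $t$. This gives a ladder minor of depth $d+1$, a contradiction. ∎

For a connected vertex set $W$ and a vertex set $R$, put $\mathrm{td}(W,R)=0$ if $W\cap R=\emptyset$. Otherwise put

$$\mathrm{td}(W,R)=1+\min_{v\in W}\ \max_{W'}\ \mathrm{td}(W',R),$$

where $W'$ ranges over the components of $G[W]-v$, and an empty maximum is 0. This is the number of rounds needed to remove $R$ when each round deletes one vertex from each component. It does not increase when $W$ is replaced by a connected subset.

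The next lemma and its argument are due to Hodor, La, Micek and Rambaud [10]. We include the proof for completeness.

**Lemma 6.** *Let $T$ be a depth-first spanning tree of $G[W]$. Suppose that no path of $T$ starting at its root is joined to $R$ by $\ell$ vertex-disjoint paths in $G[W]$. Then $\mathrm{td}(W,R)\le\binom{\ell}{2}$.*

*Proof.* We induct on $\ell$. The case $W\cap R=\emptyset$, which includes $\ell=1$, is trivial. Let $v$ be the deepest vertex whose subtree contains $W\cap R$, and let $Q$ be the tree path from the root to $v$. By Menger's theorem, we can separate $Q$ from $R$ by deleting at most $\ell-1$ vertices.

A remaining component that meets $R$ avoids $Q$. As $T$ is depth-first, it lies in the subtree of a child $v'$ of $v$. By the choice of $v$, some tree path from $v$ down to $R$ avoids that subtree. The subtree of $v'$ therefore satisfies the hypothesis with $\ell-1$. The total is at most $(\ell-1)+\binom{\ell-1}{2}$. ∎

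We also need balanced separators. Leaf and Seymour [11] proved that if $J$ is a simple graph on at least two vertices that becomes a forest after deleting one vertex, then every graph with no $J$ minor has tree-width at most $\frac32(|V(J)|-1)$. (See [13] for a sharper bound.) Let $J$ be a path on $\varphi$ vertices plus a vertex adjacent to all of them. A $J$ minor would give a fan of size $\varphi$, so $G$ has tree-width less than $2\varphi$. The standard separator property of tree-decompositions then gives:

**(S)** For every $N\subseteq V$, there is a set $Y$ of at most $2\varphi$ vertices such that each component of $G-Y$ contains at most half of $N$.

**Lemma 7.** *There is an integer $h=O(\varphi^5)$, depending only on $\varphi$, with the following property. Let $U$ and $Z$ be disjoint connected vertex sets, and let $R$ be the set of ends of the edges between them. Then $\mathrm{td}(V,R)\le h$, and every path has at most $2^h$ edges between $U$ and $Z$.*

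*Proof.* Assume $R\neq\emptyset$. Take a minimal tree in $G[U]$ containing $R\cap U$, rooted at a vertex of $R$. Call a vertex of the tree *special* if it lies in $R$ or has tree degree at least 3.

Any path in this tree has fewer than $\varphi$ special vertices. Indeed, each one is adjacent to $Z$ or has a branch off the path leading to a leaf, and all leaves lie in $R$. The union of $Z$ and these branches would otherwise give a fan.

The *level* of a special vertex is the number of special vertices on its path to the root. There are fewer than $\varphi$ levels. We remove them in increasing order, one per phase, and then do the same for $Z$.

Let $N(W)$ be the set of vertices outside $W$ with a neighbor in $W$. We maintain $|N(W)|\le4\varphi$ for every current component $W$ at the start of each phase. It suffices to complete a phase in $O(\varphi^4)$ rounds.

Level 1 is a single vertex. Consider a level $j\ge2$. From each level-$j$ vertex in $W$, follow the tree towards the root, and stop just before first leaving $W$. Level $j-1$ has been removed, so these *legs* are pairwise disjoint. Each ends next to $N(W)$.

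Suppose a path $Q$ in $G[W]$ were joined to the level-$j$ vertices by $8\varphi^2$ disjoint paths in $G[W]$. A set of fewer than $4\varphi^2$ vertices misses one of these paths together with its leg. By Menger's theorem, $G[W]$ has $4\varphi^2$ disjoint paths from $Q$ to vertices adjacent to $N(W)$. At least $\varphi$ of them end next to the same vertex of $N(W)$, which gives a fan. So no such $Q$ exists, and Lemma 6 removes level $j$ in $O(\varphi^4)$ rounds.

Each resulting component $W$ has $|N(W)|=O(\varphi^4)$. Apply (S) to $N(W)$ and delete $Y\cap W$. Each new component $W'$ has $|N(W')|\le2\varphi+|N(W)|/2$. After $O(\log\varphi)$ repetitions the bound $4\varphi$ is restored. This completes the phase.

Finally, deleting a vertex splits a path into at most two paths. By induction, a path contains fewer than $2^h$ vertices of $R$, which proves the last claim. ∎

### 5.2 Equilibrium Flows in Pieces of the Network

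Fix an instance of severity at most $\varepsilon$ and an information structure. Label one signal $0$. Put

$$\chi=2^h,\qquad k=h+2,\qquad C=3k^2\varphi\chi .$$

Under (3), two opposite arcs are never both used. In this subsection we therefore treat flows as signed, with opposite values on opposite arcs. We write $|f_e|$ for the absolute flow on an edge $e$. A signed flow is *acyclic* if its positive arcs contain no directed cycle.

**Lemma 8.** *Let $(f,\psi)$ and $(f',\psi')$ satisfy (3) on a set of edges, for the costs $c^s$ and $c^{s'}$ respectively. Put $\xi=\psi-\psi'$. If an arc $a=(u,v)$ of one of these edges has $\xi_v\ge\xi_u$, then*

$$f_a-f'_a\ge-\varepsilon(|f_a|+|f'_a|).$$

*If $s=s'$, then $f_a\ge f'_a$ on such arcs, and $f-f'$ is acyclic.*

*Proof.* If $f'_a>0$, then

$$c_a^s(f_a^+)\ge\psi_v-\psi_u\ge\psi'_v-\psi'_u=c_a^{s'}(f'_a)\ge c_a^s(\rho f'_a).$$

So $f_a^+\ge\rho(f'_a)^+$ in all cases. The same argument on the opposite arc gives $(f'_a)^-\ge\rho f_a^-$. Adding these proves the inequality. If $s=s'$, we may replace $\rho$ by 1. Then $\xi$ strictly increases along every positive arc of $f-f'$. ∎

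A *piece* $H$ is either a single edge, whose ends are its *terminals*, or the set of all edges meeting a connected set $W\subseteq V\setminus\{o,t\}$. In the second case, $W$ is its *interior* and $N(W)$ is its set of terminals. For a signed flow $z$, let $|z|_H$ be the sum of $|z_e|$ over the edges of $H$ that meet a terminal.

Suppose $z$ is acyclic and conserved in the interior of $H$. Then it is a sum of flows along paths of positive arcs. Each path joins two distinct terminals and has no other terminal on it. The total weight of the paths lies between $|z|_H/2$ and $|z|_H$.

A *local equilibrium* on $H$ is a pair $(f,\psi)$ that satisfies (3) on $H$, with $f$ conserved in the interior. Its flow is acyclic. One exists for any prescribed terminal potentials. To see this, minimize

$$\sum_a\int_0^{f_a}c_a(x)\,dx-\sum_{v\text{ terminal}}\psi_v\cdot(\text{net inflow at }v)$$

over nonnegative arc flows conserved in the interior. The minimum is attained because the costs are unbounded. The Lagrange multipliers give the interior potentials.

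**Lemma 9.** *Let $H$ have at most $k$ terminals. Let $(f,\psi)$ and $(f',\psi')$ be local equilibria for $c^s$ and $c^{s'}$ with the same terminal potentials. If $C\varepsilon\le1/2$, then*

$$|f-f'|_H\le4C\varepsilon\min\{|f|_H,|f'|_H\}.$$

*Proof.* Put $\delta=f-f'$, $\xi=\psi-\psi'$ and $r_e=\varepsilon(|f_e|+|f'_e|)$. The function $\xi$ vanishes at the terminals. If it vanishes at both ends of $e$, then $|\delta_e|\le r_e$ by Lemma 8.

Let $Z$ be a component of $\{\xi>0\}$ or of $\{\xi<0\}$ that is adjacent to a terminal. Let $B_Z$ be the set of edges joining $Z$ to those components of $H-Z$ that contain a terminal. Every remaining edge counted in $|\delta|_H$ belongs to some $B_Z$.

The union of $Z$ with the other components of $H-Z$ has no terminal, and its boundary is $B_Z$. So the net flow of $\delta$ across $B_Z$ is zero. Orient each edge of $B_Z$ so that $\xi$ increases. The edges then all enter $Z$ or all leave it, and $\delta\ge-r_e$ on each. Hence

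$$\sum_{e\in B_Z}|\delta_e|\le2\sum_{e\in B_Z}r_e .$$

Consider a path $Q$ in the decomposition of $f$ or $f'$. By Lemma 7, it has at most $k\chi$ edges in each $B_Z$. It also meets fewer than $k\varphi$ of the sets $Z$. Otherwise $\varphi$ of these disjoint sets would be adjacent to the same terminal. Joining that terminal to the interior of $Q$ through each of them would give a fan.

Summing over the paths, we obtain

$$|\delta|_H\le(1+2k^2\varphi\chi)\,\varepsilon\,(|f|_H+|f'|_H)\le C\varepsilon\big(2\min\{|f|_H,|f'|_H\}+|\delta|_H\big).$$

The claim follows by rearranging. ∎

On each piece, let $g^s$ be the flow of a local equilibrium for the fixed costs $c^0$ and the terminal potentials $\psi^s$. By Lemma 9, $g^s$ is close to $f^s$. For distinct vertices $x,y$, let $s(x,y)$ be a signal maximizing $\psi_y^s-\psi_x^s$. This signal does not depend on the piece. The next lemma shows that these few signals control all the others.

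**Lemma 10.** *For every piece $H$ and every signal $s$,*

$$|g^s-f^0|_H\le2\chi\sum_{(x,y)}|g^{s(x,y)}-f^0|_H,$$

*where the sum is over ordered pairs of distinct terminals of $H$.*

*Proof.* By Lemma 8, $g^s-f^0$ is acyclic. Let $\gamma_{xy}$ be the weight of the $x$–$y$ paths in its decomposition, so that $|g^s-f^0|_H\le2\sum\gamma_{xy}$.

Fix $(x,y)$ and put $s^*=s(x,y)$. Let $\xi$ be the potential of $g^{s^*}$ minus that of $g^s$. Then $\xi_y\ge\xi_x$. Let $U$ be the component containing $x$ in the subgraph of $H$ induced by $\{x\}\cup\{v:\xi_v<\xi_x\}$. Let $Z$ be the component of $H-U$ containing $y$.

Every $x$–$y$ path in $H$ uses an arc from $U$ to $Z$. Along such an arc $\xi$ does not decrease, so $g_a^{s^*}\ge g_a^s$ by Lemma 8. Therefore

$$\gamma_{xy}\le\sum_{a:U\to Z}(g_a^s-f_a^0)^+\le\sum_{a:U\to Z}|g_a^{s^*}-f_a^0|\le\chi\,|g^{s^*}-f^0|_H ,$$

with sums over arcs of $H$. The last step applies Lemma 7 to each path in the decomposition of the acyclic flow $g^{s^*}-f^0$. ∎

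To *split* a piece at an interior vertex $v$, replace it by the pieces whose interiors are the components of $G[W]-v$, together with the single edges from $v$ to $N(W)$. The *initial pieces* are those given by the components of $G-\{o,t\}$, together with the $o$–$t$ edges. Define

$$\Gamma(H)=\max_s|f^s-f^0|_H+\varepsilon|f^0|_H,\qquad C'=118k^2\chi C .$$

**Lemma 11.** *Assume $C\varepsilon\le1/2$. If a piece $H$ with fewer than $k$ terminals is split into pieces $H_i$, then $\sum_i\Gamma(H_i)\le C'\,\Gamma(H)$. The initial pieces satisfy $\sum_i\Gamma(H_i)\le C'\varepsilon$.*

*Proof.* Write $|\cdot|_i$ for $|\cdot|_{H_i}$. Let $z$ be acyclic on $H$ and conserved on $W\setminus\{v\}$. Decompose it into paths within the pieces $H_i$. Each path has distinct ends, so at least one end is a terminal of $H$. Hence

$$\sum_i|z|_i\le2|z|_H. \tag{5}$$

Combine the flows $g^s$ of the pieces $H_i$ into one flow $g^s$ on $H$. By Lemma 9 and (5),

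$$\sum_i|g^s-f^s|_i\le8C\varepsilon|f^s|_H\le8C\,\Gamma(H).$$

The potentials of the pieces agree at shared terminals, so $g^s-f^0$ is acyclic on $H$ by Lemma 8. Using (5) again, for every signal $s$,

$$\sum_i|g^s-f^0|_i\le2\big(|g^s-f^s|_H+|f^s-f^0|_H\big)\le18C\,\Gamma(H). \tag{6}$$

The pieces $H_i$ have at most $k$ terminals altogether. Apply Lemma 10 to each piece, and then (6) to each of the at most $k^2$ signals $s(x,y)$. This moves the maximum inside the sum:

$$\sum_i\max_s|g^s-f^0|_i\le36k^2\chi C\,\Gamma(H).$$

Lemma 9 also gives

$$|f^s-f^0|_i\le|g^s-f^0|_i+4C\varepsilon|g^s|_i\le3|g^s-f^0|_i+4C\varepsilon|f^0|_i .$$

By (5), $\varepsilon\sum_i|f^0|_i\le2\Gamma(H)$. We conclude that $\sum_i\Gamma(H_i)\le(108k^2\chi C+8C+2)\,\Gamma(H)\le C'\,\Gamma(H)$.

For the initial pieces, $\sum_i|f^s|_i\le2$, so $\sum_i|g^s-f^s|_i\le8C\varepsilon$. The flow $g^s-f^0$ is acyclic and conserved outside $\{o,t\}$, so its paths all run in the same direction between $o$ and $t$. Their total weight is its absolute net outflow at $o$. This equals that of $g^s-f^s$, which is at most $8C\varepsilon$. Thus (6) holds with $\varepsilon$ in place of $\Gamma(H)$, and the rest of the argument is unchanged. ∎

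### 5.3 Bound on the Threshold

**Theorem 2.** *There is a function $K(d)=2^{O(d^{10})}$ such that, on every network $G$ of depth $d\ge1$, every fraction $\lambda\ge K(d)\varepsilon$ saturates every instance of severity at most $\varepsilon$. Hence*

$$1-(1-\varepsilon)^d\le\Lambda(G,\varepsilon)\le K(d)\,\varepsilon .$$

*Proof.* Let $K(d)=(C')^{h+1}=2^{O(h^2)}$. We may assume $K(d)\varepsilon\le1$, so that $C\varepsilon\le1/2$. Give each arc $a$ the capacity $\min_s(f_a^s)^+$. By Proposition 1 and the max-flow min-cut theorem, it suffices to show that every $o$–$t$ cut has capacity at least $1-K(d)\varepsilon$.

We may restrict attention to cuts $(U,Z)$ with both sides connected. Given any cut, let $U_0$ be the component of $o$ in its origin side. Let $Z$ be the component of $t$ in $G-U_0$, and put $U=V\setminus Z$. Both sets are connected, and every arc from $U$ to $Z$ belongs to the original cut.

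Let $B$ be the set of edges between $U$ and $Z$. Start from the initial pieces. By Lemma 7, at most $h$ rounds of splitting remove all ends of edges of $B$ from the interiors. A piece has at most $j+2$ terminals after $j$ rounds, so Lemma 11 applies throughout. At the end, each edge of $B$ is a piece by itself. Hence

$$\sum_{e\in B}\max_s|f_e^s-f_e^0|\le(C')^{h+1}\varepsilon .$$

The net flow of $f^0$ across the cut is 1, so its capacity is at least $1-K(d)\varepsilon$. ∎

**Corollary 1.** *Let $\mathcal G$ be a family of networks. If its depth is bounded, then $\sup_{G\in\mathcal G}\Lambda(G,\varepsilon)=O(\varepsilon)$. Otherwise this supremum equals 1 for every $\varepsilon\in(0,1)$.*

For series-parallel networks, Theorem 1 allows $K(d)=d$. In general networks, no polynomial in $d$ suffices.

**Proposition 3.** *For each $j\ge1$, let $n=(3^j-1)/2$. There is a network $G_j$ of depth at most $2j+1$ such that, for all $\varepsilon\in(0,1)$,*

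$$\Lambda(G_j,\varepsilon)\ge\frac{(n+1)\varepsilon}{1+n\varepsilon}.$$

*This bound holds for instances with two states and affine costs.*

*Proof.* Let $H_0$ be one edge. Obtain $H_i$ from the oriented Wheatstone network of Lemma 4 by replacing each of $ov,uv,ut$ with a copy of $H_{i-1}$. Let $G_j$ be $H_j$ in parallel with an edge $e$.

Consider a series-parallel minor of $H_i$. Each copy of $H_{i-1}$ either retains no edge or becomes a series-parallel minor of itself. The remaining copies and edges are arranged according to a proper minor of the Wheatstone network, which has at most four edges and so has depth at most 2. By induction $H_i$ has depth at most $2i$, and $G_j$ has depth at most $2j+1$.

Call the copies of $H_0$ *side edges*, and all other edges *main edges*. The side edges form an undirected path, and every directed route through $H_j$ uses exactly one of them.

*Flows.* Put $\kappa^1=1/(1+n\varepsilon)$, $\kappa^2=\rho\kappa^1$, $\delta=\varepsilon\kappa^1$ and $m_i=(3^i-1)\delta/2$. We define a *low* flow of value $m_i$ and a *high* flow of value $m_i+\delta$ on $H_i$. For $i\ge1$, the low flow is low on the copies $ov,ut$ and high on the copy $uv$. The high flow is the reverse. Both put $2m_{i-1}+\delta$ on $ou$ and on $vt$.

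Let $\hat f^1$ consist of $\kappa^1$ on $e$ and the low flow on $H_j$. Let $\hat f^2$ consist of $\kappa^2$ on $e$ and the high flow. Both have value 1, and they agree on every main edge except $e$. Each side edge is empty in one of them. Their largest common flow therefore has value $\kappa^2$, and $1-\kappa^2$ is the claimed bound. By Lemma 2, it remains to give a template whose only near-optimal limit is $(\hat f^1,\hat f^2)$.

*Template.* Choose a potential that strictly increases along every oriented edge, from 0 at $o$ to 1 at $t$. Let $\Delta_a>0$ be its increments. Side edges cost $\Delta_a$, and main edges cost $\Delta_ax/\hat f_a^\omega$. Every route costs 1 under $\hat f^\omega$, so these are Wardrop flows. Let $A$ be the largest slope, and define

$$\sigma=\mathbb E\sum_{a\text{ main}}(f_a-\hat f_a^1)_+,\qquad L=\mathbb E[1-f_e]+(A+2)\sigma .$$

This is a weighted spillover, because $1-f_e$ is the total flow on the side edges.

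*Near-optimal limits.* Put $z_\omega=\mathbb E[f_e\mid\omega]-\kappa^\omega$, and note that $z_1\le2\sigma$. Any route through $H_j$ costs at most $1+A\sum_{a\text{ main}}(f_a-\hat f_a^1)_+$. Applying (4) to $e$ gives $\rho z_1+z_2\le2A\sigma+2\eta$. If $L\le\hat L+o(1)$, then

$$2(A+2)\sigma-o(1)\le z_1+z_2\le\varepsilon z_1+2A\sigma+2\eta\le2(A+1)\sigma+2\eta .$$

So $\sigma\to0$ and $z_1\to0$. Together these give $\mathbb E[\,|f_e-\kappa^1|\mid\omega=1]\to0$.

Now apply (2) with $f'=\hat f^2$. Since $\sum_a\Delta_a(f_a-\hat f_a^2)=0$, we get

$$\mathbb E\sum_{a\text{ main}}\frac{\Delta_a}{\hat f_a^\omega}\,(f_a-\hat f_a^\omega)(f_a-\hat f_a^2)\le\eta .$$

The term for $e$ in state 1 tends to zero, and every other term is a positive multiple of a square. The flows therefore converge in mean to $\hat f^\omega$ on the main edges, and hence on all edges. ∎

## 6 Impact of the Informed Fraction on Travel Costs

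Saturation also determines the travelers' costs. Let $\bar\lambda=1-(1-\varepsilon)^d$ if $G$ is series-parallel, and $\bar\lambda=K(d)\varepsilon$ otherwise.

**Proposition 4.** *Consider an instance of severity at most $\varepsilon$, and let $\bar\lambda\le\lambda<1$. Under every information structure, the two populations have the same expected cost. The attainable pairs of spillover and average travel cost are the same as at $\lambda=1$.*

*Proof.* The flows $f^s$ have a common flow of positive value, and any route in it is cheapest after every signal. The least expected cost of either population is thus $\mathbb E[\psi_t^s]$. The second claim follows from saturation. ∎

This has three consequences. First, if travelers subscribe only when it strictly benefits them, they have no reason to push adoption past $\bar\lambda$, and the authority gains nothing by doing so. Second, any trade-off between spillover and travel time available with a full audience is already available at $\bar\lambda$. Third, above $\bar\lambda$ the uninformed population no longer couples the signals. The design problem becomes ordinary Bayesian persuasion [14]: $L^*(\lambda)$ is the convex envelope, at the prior, of the Wardrop spillover as a function of the belief.

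**Example 1.** Consider a corridor made of consecutive sections, each offering any number of parallel roads. Suppose that weather and incidents remove at most 10% of any road's capacity. The depth is 1, so informing 10% of the travelers suffices for any costs and any objective. For several such corridors in parallel, the depth is 2 and 19% suffices. The numerical example of [1] has $d=1$ and $\varepsilon=2/3$. Its threshold of 13.3% shows that a particular instance can need much less than the worst case.

## 7 Concluding Remarks

We have shown that the worst-case audience needed for information design is governed by the severity of incidents and the nesting of route choices. The threshold is known exactly for series-parallel networks. For all networks, it is bounded independently of the numbers of roads and states.

The constant $K(d)$ is large, and its best value lies between $2^{\Omega(d)}$ and $2^{O(d^{10})}$. Large street grids have large depth, so useful guarantees for them will need further assumptions on costs or incidents. Our upper bounds also rely on a common signal and a single origin–destination pair. Private recommendations and multiple pairs are not covered.

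## References

[1] M. Wu and S. Amin. Information design for regulating traffic flows under uncertain network state. *Allerton Conference*, 2019. arXiv:1908.07105.

[2] M. Wu, S. Amin and A. E. Ozdaglar. Value of information in Bayesian routing games. *Operations Research*, 2021. arXiv:1808.10590.

[3] Y. Zhu and K. Savla. Information design in non-atomic routing games with partial participation: computation and properties. *IEEE Transactions on Control of Network Systems*, 2022. arXiv:2005.03000.

[4] I. Milchtaich. Network topology and the efficiency of equilibrium. *Games and Economic Behavior*, 2006.

[5] D. Acemoglu, A. Makhdoumi, A. Malekian and A. Ozdaglar. Informational Braess' paradox: the effect of information on traffic congestion. *Operations Research*, 2018. arXiv:1601.02039.

[6] S. M. Griesbach, M. Hoefer, M. Klimm and T. Koglin. Public signals in network congestion games. *ACM EC*, 2022. arXiv:2205.09823.

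[7] M. Englert, T. Franke and L. Olbrich. Sensitivity of Wardrop equilibria. *Theory of Computing Systems*, 2010.

[8] P. Kleer and G. Schäfer. The impact of worst-case deviations in non-atomic network routing games. arXiv:1605.01510.

[9] G. Sharon, M. Albert, T. Rambha, S. Boyles and P. Stone. Traffic optimization for a mixture of self-interested and compliant agents. *AAAI*, 2018. arXiv:1709.09569.

[10] J. Hodor, H. La, P. Micek and C. Rambaud. Quickly excluding an apex-forest. Preprint, 2024.

[11] A. Leaf and P. Seymour. Tree-width and planar minors. *Journal of Combinatorial Theory, Series B*, 2015.

[12] R. J. Duffin. Topology of series-parallel networks. *Journal of Mathematical Analysis and Applications*, 1965.

[13] C.-H. Liu and Y. Yoo. Tree-width of a graph excluding an apex-forest or a wheel as a minor. arXiv:2509.09895.

[14] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.
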